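\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bbc}{\mathbf{c}}
\newcommand{\bbm}{\mathbf{m}}
\newcommand{\bbv}{\mathbf{v}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bby}{\mathbf{y}}
\newcommand{\rT}{\mathrm{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ann}{Ann}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
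\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Spatially tempered behaviours]
{Algebraic characterization of controllability and stabilizability of spatially tempered behaviours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{behaviours, constant coefficient systems, time-controllability, approximate controllability, stabilizability, Hautus test, tempered distributions, normalization}

\begin{abstract}
For an arbitrary polynomial matrix $M$ and any number $d$ of spatial variables, we study the distributional solutions of
$$
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0
$$
that are tempered in the spatial variables. We prove that this behaviour is controllable in time if and only if the normalizations of the associated varieties of $M$ have no isolated point in any fibre over a real spatial frequency. The same isolated points give a Hautus test for stabilizability, with decay understood in the weak topology. Both tests are decidable when the coefficients of $M$ are algebraic numbers. Whether or not the behaviour is controllable, every trajectory that can be reached approximately from a zero past can be reached exactly, in arbitrarily short time. We also obtain controllability tests for smooth trajectories of polynomial growth or of rapid decrease in space, and for trajectories tempered in all variables.
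\end{abstract}

\maketitle

\section{Introduction}

Let $R:=\mC[\xi_1,\dots,\xi_d]$ and $A:=R[\tau]$. The ring $A$ acts on distributions on $\mR^{d+1}$, with $\xi_k$ acting as $\partial/\partial x_k$ and $\tau$ as $\partial/\partial t$. A matrix $M\in A^{m\times n}$ thus describes a system of partial differential equations
\begin{equation}\label{eq_system}
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0,
\end{equation}
which we abbreviate to $Mw=0$. The system may be underdetermined or overdetermined, and it need not be solvable for the time derivatives.

\begin{definition}[Behaviour; Trajectory]
If $\calV$ is an $A$-module, then the {\em behaviour} of $M$ in $\calV$ is
$\fB_{\calV}(M):=\{w\in\calV^n: Mw=0\}$. Its elements are called {\em trajectories}.
\end{definition}

A central question of Willems' behavioural theory \cite{PolWil} is how to read off from $M$ whether every past can be joined to every future. For ordinary differential equations the answer is the Hautus test: the rank of $M(z)$ must not depend on $z\in\mC$. For partial differential equations, Pillai and Shankar \cite{PilSha} characterized a stronger property, in which trajectories are patched on arbitrary separated sets and time plays no special role; see \cite{Sha14,Sha19} for that theory, including its tempered version. Patching in time alone was studied by Sasane, Thomas and Willems \cite{SasThoWil}, and finding a necessary and sufficient test for it was posed as an open problem in \cite{Sas04a}. Discrete systems are treated in \cite{ObeSch}.

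The answer depends on the solution space. Without a growth condition in space, the heat equation has nonzero solutions with zero past, and approximate and exact controllability differ \cite{SasCam}. Two restrictions on the spatial profiles have therefore been considered. For periodic profiles, it is stated in \cite{Sas12,Sas14} that exact and approximate controllability are both equivalent to the Hautus test at each frequency of the dual lattice. (The sufficiency argument there multiplies a trajectory by a cut-off function of time, which does not preserve \eqref{eq_system} in general, and we do not use those statements.) For tempered profiles, the case $d=1$ is the subject of \cite{Sas04b}, and we claim no priority for a controllability test in that case. For general $d$, the scalar equations without spatially tempered null solutions were determined in \cite{Sas19}.

In this article we solve the controllability problem for tempered profiles, for all systems and in all dimensions. We also solve the stabilizability problem, and we prove the equivalence of approximate and exact controllability, which is the theme of \cite{Sas14}, for each trajectory separately. The frequency-wise Hautus test turns out to be neither necessary nor sufficient here (Examples~\ref{ex_div} and \ref{ex_node}). We do not treat periodic solution spaces, or solutions of unrestricted growth.

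\subsection{Controllability, approximate controllability and stabilizability}

Our main solution space is
$$
\calW:=\{w\in\calD'(\mR^{d+1}):\ \varphi(t)w\in\calS'(\mR^{d+1})\text{ for all }\varphi\in\calD(\mR)\}.
$$
By the kernel theorem, this is the space $\mathcal{L}(\calD(\mR),\calS'(\mR^d))$ used in \cite{Sas19}.

\begin{definition}[Controllability; Approximate controllability; Stabilizability]
Let $\rT>0$, and let $\calV$ be an $A$-submodule of $\calD'(\mR^{d+1})$.
\begin{enumerate}
\item A trajectory $w\in\fB_{\calV}(M)$ is {\em reachable in time $\rT$} if some $w'\in\fB_{\calV}(M)$ vanishes for $t<0$ and equals $w$ for $t>\rT$. The behaviour is {\em controllable in time $\rT$} if all its trajectories are reachable in time $\rT$.
\item A trajectory $w\in\fB_{\calW}(M)$ is {\em approximately reachable in time $\rT$} if, given $\epsilon>0$ and finitely many $\psi_j\in\calS(\mR^d)$ and $\varphi_j\in\calD((\rT,\infty))$, some $w'\in\fB_{\calW}(M)$ vanishes for $t<0$ and satisfies
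$$
\|\langle w'-w,\psi_j\otimes\varphi_j\rangle\|<\epsilon\quad\text{for all }j.
$$
The behaviour is {\em approximately controllable in time $\rT$} if all its trajectories have this property.
\item $\fB_{\calW}(M)$ is {\em stabilizable} if each of its trajectories agrees for $t<0$ with a trajectory $w'$ such that
$$
\lim_{s\to+\infty}\langle w',\psi\otimes\varphi(\cdot-s)\rangle=0
\quad\text{for all }\psi\in\calS(\mR^d),\ \varphi\in\calD(\mR).
$$
\end{enumerate}
\end{definition}

By linearity, controllability means that the past of any trajectory can be joined to the future of any other. Approximation in the supremum norm, as in \cite{Sas14}, is intermediate between (1) and (2), so our results cover that notion too. Our main results are the following two theorems.

\begin{theorem}\label{thm_main}
For every $M\in A^{m\times n}$, the following are equivalent:
\begin{enumerate}
\item $\fB_{\calW}(M)$ is approximately controllable in some time $\rT>0$.
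\item $\fB_{\calW}(M)$ is controllable in every time $\rT>0$.
\item The set $\Sigma(M)$ of uncontrollable modes does not meet $i\mR^d\times\mC$.
\item For each $\bbv\in\mR^d$, no nonzero element of $\calM_{\bbv}$ is annihilated by a monic polynomial in $\calO_{\bbv}[\tau]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_stab}
For every $M\in A^{m\times n}$, the behaviour $\fB_{\calW}(M)$ is stabilizable if and only if $\re z<0$ whenever $\bbv\in\mR^d$ and $(i\bbv,z)\in\Sigma(M)$.
\end{theorem}

We now define the algebraic objects that occur in these statements.

\begin{notation}[$\calM$, $\calO_{\bbv}$, $\calM_{\bbv}$]
We write $\langle M\rangle$ for the submodule of $A^{1\times n}$ spanned by the rows of $M$, and $\calM:=A^{1\times n}/\langle M\rangle$. A trajectory in $\calV$ is the same thing as an $A$-linear map $w:\calM\to\calV$. For $\bbv\in\mR^d$, let $\calO_{\bbv}$ be the ring of germs of holomorphic functions at $i\bbv\in\mC^d$, and let $\calM_{\bbv}$ be the $\calO_{\bbv}[\tau]$-module $\calO_{\bbv}\otimes_R\calM$.
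\end{notation}

\begin{definition}[Associated variety; Uncontrollable mode]
The {\em associated varieties} of $M$ are the zero sets $V\subset\mC^d\times\mC$ of the associated primes of $\calM$, embedded primes included. For each of them, let $\nu:\widetilde V\to V$ be the normalization, and consider the composite map $\widetilde V\to V\to\mC^d$. If $q\in\widetilde V$ is an isolated point of its fibre under this map, then $\nu(q)$ is called an {\em uncontrollable mode}. The set of all uncontrollable modes is denoted by $\Sigma(M)$.
\end{definition}

For $d=0$, $\Sigma(M)$ is the set of points at which the rank of $M$ drops, and we recover the classical Hautus tests. If the coefficients of $M$ are algebraic numbers, then the associated primes and their normalizations can be computed \cite{GrePfi}. The conditions on $\Sigma(M)$ in our theorems are then first order sentences over the real algebraic numbers, and so they are decidable by Tarski's theorem.

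\subsection{Reachable trajectories in the space $\calW$}

Both theorems rest on a description of the reachable trajectories of an arbitrary behaviour.

\begin{notation}[$\calS_J$, $\calW(J)$, $\widehat w$]
For a bounded open interval $J$, let $\calS_J$ be the space of functions in $\calS(\mR^{d+1})$ with support in $\mR^d\times\overline J$, and let $\calW(J)$ be its strong dual. Since $\calD(\mR^d\times J)$ is dense in $\calS_J$, the space $\calW(J)$ consists of the restrictions of tempered distributions to $\mR^d\times J$. We also put $\calW(\mR):=\calW$.

A hat denotes Fourier transformation in the spatial variables, with kernel $e^{-i\bbx\cdot\bby}$. If $b$ is a polynomial in $\tau$ whose coefficients are functions of $\xi$, then $b\widehat w$ stands for $b(i\bby,\partial/\partial t)\widehat w$. Thus $\widehat{bw}=b\widehat w$ for $b\in A$.
\end{notation}

\begin{definition}[Autonomous observable; Unobstructed trajectory; Potential]
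Let $J$ be a bounded open interval or $\mR$, and let $w\in\fB_{\calW(J)}(M)$.
\begin{enumerate}
\item Let $U\subset\mR^d$ be open, and consider polynomials in $\tau$ with coefficients holomorphic near $iU$. A row $\bbm$ of $n$ such polynomials is an {\em autonomous observable} on $U$ if
\begin{equation}\label{eq_aut}
p\,\bbm=\bbc M
\end{equation}
for some monic polynomial $p$ and some row $\bbc$ of the same kind.
\item $w$ is {\em unobstructed} if $\bbm\widehat w=0$ on $U\times J$ for every $U$ and every autonomous observable $\bbm$ on $U$.
\item $w$ {\em has a potential} if there are a matrix $L$ over $A$, a matrix $Q$ over $R$ with $\langle ML\rangle\subset\langle Q\rangle$, and an $\ell\in\fB_{\calW(J)}(Q)$, such that $w=L\ell$.
\end{enumerate}
\end{definition}

The equations $Q\ell=0$ contain no time derivatives, so a potential can be multiplied by any smooth function of $t$.

\begin{theorem}\label{thm_reach}
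For every $M\in A^{m\times n}$ and every $w\in\fB_{\calW}(M)$, the following are equivalent:
\begin{enumerate}
\item $w$ is approximately reachable in some time $\rT>0$.
\item $w$ is unobstructed.
\item The restriction of $w$ to each bounded open time interval has a potential.
\item $w$ is reachable in every time $\rT>0$.
\end{enumerate}
\end{theorem}

\subsection{Other solution spaces}

Let $\calP$ be the space of smooth functions $w$ on $\mR^{d+1}$ with the following property: for each bounded interval $J$ there is a $k$ such that $(1+|\bbx|)^{-k}\partial^\alpha w$ is bounded on $\mR^d\times J$ for every multi-index $\alpha$.

\begin{theorem}\label{thm_other}
Let $M\in A^{m\times n}$. For each of the following spaces $\calV$, controllability of $\fB_{\calV}(M)$ in some time, controllability in every time, and the stated condition are equivalent.
\begin{enumerate}
\item $\calV=\calP$: \ $\Sigma(M)\cap(i\mR^d\times\mC)=\emptyset$.
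\item $\calV=\calS'(\mR^{d+1})$: \ $\Sigma(M)\cap i\mR^{d+1}=\emptyset$.
\item $\calV=C^\infty(\mR,\calS(\mR^d))$: \ $\Sigma(M^\top)\cap(i\mR^d\times\mC)=\emptyset$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm_reach}}

We first describe the idea. An autonomous observable obeys a monic ordinary differential equation in time, so it cannot be influenced. The difficulty is to show that there are no other obstructions, although the order and the rank of $M(i\bby,\tau)$ may jump as $\bby$ varies. We avoid estimates near such frequencies. A fundamental principle on a slab turns the existence of a potential into a question about submodules of $\calM$. If there is no potential, then a Noetherian argument locates a prime ideal of $R$ at which a {\em formal} autonomous observable detects $w$. Artin approximation replaces it by a convergent one.

We use standard commutative algebra as in \cite{Mat}. We also use the following consequence of \cite[Theorem~2.3.3]{Hor}: if $u$ is a distribution of order at most $k$ and $f$ is smooth, then
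\begin{equation}\label{eq_order}
f=0\text{ on }\operatorname{supp}u\quad\Longrightarrow\quad f^{k+1}u=0.
\end{equation}

\subsection{A fundamental principle on a slab}

Malgrange's division theorem (\cite{Mal}; see also \cite[Theorem~1.1]{Sha19}) says that $\calS'(\mR^k)$ is an injective module over the ring of polynomials, acting by differentiation or, equivalently, by multiplication. We transfer it to $\calW(J)$ by the usual $\bar\partial$ method. For related results on convex sets, see \cite{Nac,Roe}.

Let $X:=\mR^d\times\mC$, with coordinates $(\bby,z)$. For $a>0$ put
$$
\calF_a:=e^{a\sqrt{1+(\re z)^2}}\,\calS(X).
$$
This is the Fr\'echet space of smooth functions all of whose derivatives are $O((1+|\bby|+|z|)^{-k}e^{a|\re z|})$ for every $k$. We let $b\in A$ act on its dual $\calF_a'\subset\calD'(X)$ as multiplication by $b(i\bby,z)$. By the Paley--Wiener theorem, the map
$$
\psi\mapsto\widetilde\psi,\qquad \widetilde\psi(\bby,z):=\int\psi(\bbx,t)e^{i\bbx\cdot\bby+tz}\,d\bbx\,dt,
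$$
is an isomorphism of $\calS_{(-a,a)}$ onto the kernel of $\bar\partial:=\partial/\partial\bar z$ in $\calF_a$. Its transpose
$$
\Lambda_a:\calF_a'\to\calW((-a,a)),\qquad\langle\Lambda_au,\psi\rangle=\langle u,\widetilde\psi\rangle,
$$
is continuous and $A$-linear.

\begin{proposition}\label{prop_inj}
For every bounded open interval $J$, the $A$-module $\calW(J)$ is injective. Moreover, $\Lambda_a$ maps $\fB_{\calF'_a}(M)$ onto $\fB_{\calW((-a,a))}(M)$.
\end{proposition}

\begin{proof}
We may assume that $J=(-a,a)$. We first show that $\bar\partial:\calF_a\to\calF_a$ is surjective. Fix $\rho\in\calD((0,1))$ with integral $1$, and set
$$
G(z,\zeta):=\int_0^1\rho(s)e^{t_\zeta(s)(z-\zeta)}ds,\qquad
t_\zeta(s):=\pm a\Big(1-\frac{s}{1+|\zeta|}\Big),
$$
with the plus sign if and only if $\re\zeta\geq0$. Then $G$ is entire in $z$, and $G(\zeta,\zeta)=1$. We have $|t_\zeta(s)|\leq a$ and $t_\zeta(s)\re\zeta\geq a|\re\zeta|-a$. Integration by parts therefore gives, for every $k$,
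$$
|G(z,\zeta)|\,e^{a|\re\zeta|-a|\re z|}
\leq C_k\Big(1+\frac{|z-\zeta|}{1+|\zeta|}\Big)^{-k}
\leq C_k\Big(\frac{1+|\zeta|}{1+|z|}\Big)^{k}.
$$
For $f\in\calF_a$, the area integral
$$
g(\bby,z):=\frac1\pi\int_{\mC}\frac{G(z,\zeta)}{z-\zeta}f(\bby,\zeta)\,d^2\zeta
$$
solves $\bar\partial g=f$. The estimate shows that $g$ and its $\bby$-derivatives satisfy the bounds defining $\calF_a$. The bounds for the other derivatives follow from the interior estimates for $\bar\partial$ on discs of radius $1$. So $g\in\calF_a$.

Dualizing the resulting short exact sequence of Fr\'echet spaces, we obtain an exact sequence of $A$-modules
$$
0\longrightarrow\calF_a'\stackrel{\bar\partial}{\longrightarrow}\calF_a'\stackrel{\Lambda_a}{\longrightarrow}\calW(J)\longrightarrow0.
$$
By Malgrange's theorem, $\calF_a'\simeq\calS'(X)$ is injective over $\mC[\bby,z,\bar z]$. This ring is free over $A$, so $\calF'_a$ is injective over $A$. Hence the sequence splits, and both assertions follow.
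\end{proof}

\begin{remark}
The restriction to bounded intervals is needed. Let $d=3$, $\zeta=x_2+ix_3$ and $f=\sum_{k\geq1}\zeta^k\delta(x_1)\delta(t+k)\in\calW$. The system $(\tau-\xi_1^2)u=f$, $(\xi_2+i\xi_3)u=0$ satisfies its compatibility condition. A solution in $\calW$ would have the form $\sum u_k(x_1,t)\zeta^k$, the sum being finite on each bounded time interval. For large $k$ we would have $u_k=0$ for $0<t<1$. This forces $\widehat{u_k}=-e^{-(t+k)y_1^2}$ for $t<-k$, which is not tempered in $y_1$. So $\calW$ is not injective.
\end{remark}

\subsection{Existence of potentials}

Let $\calK$ be the family of kernels of $A$-linear maps $\calM\to N[\tau]$, where $N$ ranges over the finitely generated $R$-modules. It contains $\calM$ and is closed under finite intersections.

\begin{lemma}\label{lem_symbolic}
For every prime ideal $\fq\subset R$ and every $j\geq1$, the module
$$
\calM(\fq,j):=\{\mu\in\calM:\ s\mu\in\fq^j\calM\text{ for some }s\in A\setminus\fq A\}
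$$
belongs to $\calK$.
\end{lemma}

\begin{proof}
Consider the Artinian local rings $C_0:=R_\fq/\fq^jR_\fq$ and $C:=A_{\fq A}/\fq^jA_{\fq A}$. The ring $C$ is flat over $C_0$, its maximal ideal is $\fq C$, and $\calM(\fq,j)$ is the kernel of $\calM\to C\otimes_A\calM$.

Let $\Bbbk$ be the residue field of $C_0$, and $E$ its injective hull over $C_0$. Then $E$ has simple socle and the same length as $C_0$. By flatness, $C\otimes_{C_0}E$ has simple socle and the same length as $C$. It is therefore the injective hull of the residue field of $C$. Hence $C\otimes_A\calM$ embeds in $C\otimes_{C_0}E^r$ for some $r$.

The latter module is the localization of $E^r[\tau]$ at $A\setminus\fq A$. The elements of $A\setminus\fq A$ act injectively on $E^r[\tau]$, because it has a finite filtration with quotients $\Bbbk[\tau]$. After multiplying by a common denominator, we obtain a map $\calM\to E^r[\tau]$ with kernel $\calM(\fq,j)$. Its image lies in $N[\tau]$ for a finitely generated $R$-submodule $N$ of $E^r$.
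\end{proof}

We need the following case of Artin's approximation theorem \cite[Theorem~1.10]{Art}. Let $\fq\subset R$ be prime. If a finite system of polynomial equations over $R$ has a solution in the completion of $R_\fq$, then it has a solution in the henselization of $R_\fq$ with the same image in the residue field $\Bbbk$. Recall that the henselization is the filtered direct limit of the \'etale $R$-algebras $R'$ equipped with an $R$-algebra map $R'\to\Bbbk$.

\begin{proposition}\label{prop_pot}
Let $J$ be a bounded open interval. Then every unobstructed $w\in\fB_{\calW(J)}(M)$ has a potential.
\end{proposition}

\begin{proof}
Regard $w$ as a map $\calM\to\calW(J)$. It suffices to find $K\in\calK$ with $w(K)=0$. Indeed, if $K$ is the kernel of $\phi:\calM\to N[\tau]$, then Proposition~\ref{prop_inj} gives $\ell:N[\tau]\to\calW(J)$ with $w=\ell\circ\phi$. We then take for $Q$ a presentation matrix of $N$, and for $L$ a matrix that induces $\phi$. So suppose that $w(K)\neq0$ for all $K\in\calK$.

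\medskip
\noindent{\bf Step 1: A prime ideal.}
Choose $K\in\calK$ for which the proper ideal $I:=\Ann_Rw(K)$ is maximal among the ideals of this form. Then $\Ann_Rw(K')=I$ for all $K'\in\calK$ contained in $K$. Choose $e\in R$ such that $\fq:=(I:e)$ is prime. The trajectory $ew$ is again unobstructed. Replacing $w$ by $ew$, we may assume that
\begin{equation}\label{eq_ann}
\Ann_Rw(K')=\fq\quad\text{for all }K'\in\calK\text{ with }K'\subset K.
\end{equation}
Put $K_\fq:=R_\fq\otimes_RK$ and $Y:=R_\fq\otimes_Rw(K)$. Then $w$ induces a map
$$
\lambda:K_\fq/\fq K_\fq\to Y.
$$
Each $w(K')$ in \eqref{eq_ann} has nonzero image in $Y$. Otherwise, being finitely generated over $A$, it would be annihilated by a single element of $R\setminus\fq$.

\medskip
\noindent{\bf Step 2: A formal observable.}
Let $R^\wedge$ be the completion of $R_\fq$, and $\Bbbk$ its residue field. We claim that there are $\mu\in R^\wedge\otimes_RK$ and a monic $p\in R^\wedge[\tau]$ such that
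\begin{equation}\label{eq_formal}
p\mu=0\quad\text{and}\quad\lambda(\bar\mu)\neq0,
\end{equation}
where the bar denotes reduction modulo $\fq$. The argument is a variant of Chevalley's lemma \cite{Che} on decreasing sequences of ideals in a complete ring.

Let $B:=R_\fq[\tau]$. For $l\geq1$, let $H_l$ be the submodule of $K_\fq/\fq^lK_\fq$ consisting of the elements annihilated by some element of $B\setminus\fq B$. It is finitely generated, so it is annihilated by a single $s_l\in B\setminus\fq B$. As $B/(\fq B+s_lB)$ is finite dimensional over $\Bbbk$, the module $H_l$ has finite length.

By the Artin--Rees lemma, $K\cap\fq^j\calM\subset\fq^lK$ for some $j$. Hence $K':=K\cap\calM(\fq,j)$ is mapped into $H_l$. By Lemma~\ref{lem_symbolic}, $K'\in\calK$. Step~1 now shows that $\lambda$ does not vanish on the image of $H_l$ in $H_1$. Since all the $H_l$ have finite length, these images become stationary, and the stationary image is the image of $\varprojlim H_l$. So there is a $\mu\in\varprojlim H_l$ with $\lambda(\bar\mu)\neq0$.

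Let $B^\wedge$ and $K^\wedge$ be the $\fq$-adic completions of $B$ and $K_\fq$. Then $\mu\in K^\wedge$, and $s_l\mu\in\fq^lK^\wedge$ for all $l$. The ideal $\fq B^\wedge$ is prime, since the quotient is $\Bbbk[\tau]$. Krull's intersection theorem, applied after localizing at this prime, gives $s\mu=0$ for some $s\in B^\wedge\setminus\fq B^\wedge$. The ring $B^\wedge/sB^\wedge$ is $\fq$-adically separated, and its reduction modulo $\fq$ is finite dimensional over $\Bbbk$. So it is a finite $R^\wedge$-module \cite[Theorem~8.4]{Mat}. Consequently $sB^\wedge$ contains a monic $p\in R^\wedge[\tau]$, and $p\mu=0$.

Finally, $K^\wedge$ is also the $\fq$-adic completion of the finitely generated $R^\wedge[\tau]$-module $R^\wedge\otimes_RK$. The kernel of $p$ on the latter module is finite over $R^\wedge$, and hence already complete. Since completion is exact, it equals the kernel of $p$ on $K^\wedge$. This proves the claim.

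\medskip
\noindent{\bf Step 3: A convergent observable.}
Let $g_1,\dots,g_r$ generate $K$ over $A$, and let the rows of a matrix $S$ over $A$ generate their relations. Write $\mu=\sum b_jg_j$. Then $p\mu=0$ means that $pb=cS$, where $b=(b_1,\dots,b_r)$ and $c$ are rows over $R^\wedge[\tau]$. With the degrees in $\tau$ fixed, this is a finite system of polynomial equations over $R$ for the coefficients of $b$ and $c$ and the lower coefficients of $p$. Artin's theorem gives an \'etale $R$-algebra $R'$, an $R$-algebra map $\varepsilon:R'\to\Bbbk$, and $p',b',c'$ over $R'[\tau]$ such that
$$
p'\text{ is monic},\qquad p'b'=c'S,\qquad\varepsilon(b')=\bar b.
$$
Since $R'$ is a finitely generated $R$-algebra, $\varepsilon(R')\subset(R/\fq)[1/f]$ for some $f\in R\setminus\fq$. Choose $k$ and $a_1,\dots,a_r\in A$ with $\bar a_j=f^k\varepsilon(b'_j)$, and set
$$
u:=\sum_ja_jw(g_j)\in w(K).
$$
The image of $u$ in $Y$ is $f^k\lambda(\bar\mu)\neq0$. Therefore
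\begin{equation}\label{eq_nopower}
\text{no power of $f$ annihilates $u$.}
\end{equation}

We now show that $\widehat u$ vanishes near $\{\bbv\}\times J$ whenever $f(i\bbv)\neq0$. If $i\bbv$ is not a common zero of $\fq$, this follows from $\fq u=0$. Otherwise $\fq\calO_{\bbv}$ is a proper ideal, and $\varepsilon$ induces an $R$-algebra map $R'\to\calO_{\bbv}/\fq\calO_{\bbv}$. As $R'$ is \'etale and $\calO_{\bbv}$ is henselian, this map lifts to an $R$-algebra map $\iota:R'\to\calO_{\bbv}$. The element $\sum\iota(b_j')g_j$ of $\calM_{\bbv}$ is annihilated by the monic polynomial $\iota(p')$. So it is represented by an autonomous observable on a neighbourhood $U$ of $\bbv$. Since $w$ is unobstructed,
$$
\sum_j\iota(b'_j)\,\widehat{w(g_j)}=0\quad\text{on }U\times J.
$$
But $f^k\iota(b'_j)-a_j\in\fq\calO_{\bbv}[\tau]$, and $\fq$ annihilates each $w(g_j)$. Hence $\widehat u=0$ on $U\times J$, after shrinking $U$.

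Thus $f(i\bby)$ vanishes on the support of $\widehat u$. Elements of $\calW(J)$ have finite order, so \eqref{eq_order} contradicts \eqref{eq_nopower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_reach}]
The implication (4)$\Rightarrow$(1) is immediate.

\medskip
\noindent{\bf (1) $\Rightarrow$ (2)}: Let $\bbm$ be an autonomous observable on $U$. For any trajectory $w'$, equation \eqref{eq_aut} gives $p\,\bbm\widehat{w'}=0$ on $U\times\mR$. As $p$ is monic, this can be written as a first order system $\partial Z/\partial t=F(\bby)Z$ with smooth $F$, and then $e^{-tF(\bby)}Z$ is independent of $t$. So
\begin{equation}\label{eq_unique}
\text{if $\bbm\widehat{w'}$ vanishes on an open time interval, it vanishes on $U\times\mR$.}
\end{equation}
In particular $\bbm\widehat{w'}=0$ when $w'$ has zero past. For $\chi\in\calD(U)$ and $\varphi\in\calD((\rT,\infty))$, the number $\langle\bbm\widehat w,\chi\otimes\varphi\rangle$ is a finite sum of terms $\langle w_j,\psi_{jk}\otimes\varphi^{(k)}\rangle$, where the $\psi_{jk}\in\calS(\mR^d)$ do not depend on $w$. By (1), it is zero. Hence $\bbm\widehat w=0$ for $t>\rT$, and by \eqref{eq_unique} for all $t$.

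\medskip
\noindent{\bf (2) $\Rightarrow$ (3)}: This is Proposition~\ref{prop_pot}.

\medskip
\noindent{\bf (3) $\Rightarrow$ (4)}: Write $w=L\ell$ on $(0,\rT)$. Choose $\theta\in C^\infty(\mR)$ with
\begin{equation}\label{eq_theta}
\theta(t)=0\text{ for }t\leq\rT/3,\qquad\theta(t)=1\text{ for }t\geq2\rT/3.
\end{equation}
Then $Q(\theta\ell)=\theta Q\ell=0$, and so $L(\theta\ell)$ solves \eqref{eq_system}. It vanishes for $t<\rT/3$ and equals $w$ for $t>2\rT/3$. We extend it by $0$ to the past and by $w$ to the future.
\end{proof}

\section{Proof of Theorem~\ref{thm_main}}

It remains to relate autonomous observables to uncontrollable modes. Call $p\in\calO_{\bbv}[\tau]$ {\em distinguished at $z\in\mC$} if it is monic and $p(i\bbv,\tau)$ is a power of $\tau-z$.

\begin{lemma}\label{lem_modes}
Let $\bbv\in\mR^d$.
\begin{enumerate}
\item $(i\bbv,z)\in\Sigma(M)$ if and only if a nonzero element of $\calM_{\bbv}$ is annihilated by a polynomial distinguished at $z$.
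\item If $\mu\in\calM_{\bbv}$ is annihilated by a monic polynomial, then it is annihilated by a monic $p$ such that $(i\bbv,z)\in\Sigma(M)$ for every root $z$ of $p(i\bbv,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\calO$ be the ring of holomorphic germs at $(i\bbv,z)\in\mC^{d+1}$. It is flat over $\calO_{\bbv}[\tau]$ and over $A$. If $p$ is distinguished at $z$, then $\calO_{\bbv}[\tau]/(p)=\calO/(p)$ by the Weierstrass division theorem. Hence
\begin{equation}\label{eq_kernels}
\ker(p\text{ on }\calM_{\bbv})=\ker(p\text{ on }\calO\otimes_A\calM).
\end{equation}
So the second condition in (1) says that an associated prime of $\calO\otimes_A\calM$ contains a distinguished polynomial. By the preparation theorem, a prime of $\calO$ contains one exactly when its zero germ meets the line $\{i\bbv\}\times\mC$ only at $(i\bbv,z)$.

Passing from algebraic varieties to complex spaces preserves reducedness and normality \cite[Expos\'e~XII]{Gro}. By flat base change \cite[Theorem~23.2]{Mat}, the associated primes of $\calO\otimes_A\calM$ are therefore the ideals of the local analytic branches, at $(i\bbv,z)$, of the associated varieties $V$. These branches are the images of the germs $(\widetilde V,q)$ with $\nu(q)=(i\bbv,z)$; see \cite[Chapter~8]{GraRem}. Since $\nu$ is finite, such a branch meets the line only at $(i\bbv,z)$ exactly when $q$ is isolated in the fibre of $\widetilde V$ over $i\bbv$.

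(2) By Hensel's lemma, a monic polynomial is a product of distinguished ones. By (1), the factors that do not belong to uncontrollable modes act injectively on $\calM_{\bbv}$, and so they can be omitted.
\end{proof}

\begin{lemma}\label{lem_exp}
Let $\bbv\in\mR^d$ and $(i\bbv,z)\in\Sigma(M)$. Then there are a trajectory $w$, a function $g\neq0$, and an autonomous observable $\bbm$ on a neighbourhood $U$ of $\bbv$, such that $g$ and the components of $w$ are polynomial multiples of $e^{i\bbv\cdot\bbx+zt}$, and
$$
\bbm\widehat w=\widehat g\neq0\quad\text{on }U\times\mR.
$$
\end{lemma}

\begin{proof}
Let $\mu\neq0$ be given by Lemma~\ref{lem_modes}(1), and let $\bbm$ represent it. Let $\mathfrak n\subset A$ be the maximal ideal of $(i\bbv,z)$. By \eqref{eq_kernels} and Krull's theorem, there is a $k$ such that $\mu$ has nonzero image in the finite dimensional space $\calM_{\bbv}/\mathfrak n^k\calM_{\bbv}=\calM/\mathfrak n^k\calM$. Choose $\mu_0\in\calM$ with the same image, and a linear functional $\phi$ on this space with $\phi(\mu_0)\neq0$. The formula
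$$
w(h)(\bbx,t):=\phi(e^{\bbx\cdot\xi+t\tau}h),\qquad h\in\calM,
$$
defines an $A$-linear map $\calM\to\calW$. Its values are annihilated by $\mathfrak n^k$ and have the required form. With $g:=w(\mu_0)$, we have $g(0)\neq0$, and $\bbm\widehat w=\widehat g$ for $\bby$ near $\bbv$. As $\widehat g$ is supported in $\{\bbv\}\times\mR$, it does not vanish on $U\times\mR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The implication (2)$\Rightarrow$(1) is immediate.

\medskip
\noindent{\bf (1) $\Rightarrow$ (3)}: By Theorem~\ref{thm_reach}, every trajectory is unobstructed. Now apply Lemma~\ref{lem_exp}.

\medskip
\noindent{\bf (3) $\Rightarrow$ (4)}: The polynomial in Lemma~\ref{lem_modes}(2) must be $p=1$.

\medskip
\noindent{\bf (4) $\Rightarrow$ (2)}: Near each frequency $\bbv$, an autonomous observable is an $\calO_{\bbv}[\tau]$-linear combination of the rows of $M$. So every trajectory is unobstructed, and Theorem~\ref{thm_reach} applies.
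\end{proof}

In two cases the test takes a simpler form. By a {\em cylinder} we mean a variety $V_0\times\mC$ with $V_0\subset\mC^d$.

\begin{corollary}\label{cor_simple}
Let $M\in A^{m\times n}$ and $\rT>0$.
\begin{enumerate}
\item If the rows of $M$ are linearly independent over $A$, then $\fB_{\calW}(M)$ is controllable in time $\rT$ if and only if the greatest common divisor of the $m\times m$ minors of $M$ is independent of $\tau$.
\item If $d\leq2$, then $\fB_{\calW}(M)$ is controllable in time $\rT$ if and only if every associated variety that meets $i\mR^d\times\mC$ is a cylinder.
\end{enumerate}
\end{corollary}

\begin{proof}
A cylinder has normalization $\widetilde{V_0}\times\mC$, and so contributes no modes. On the other hand, a finite nonempty fibre of an associated variety consists of uncontrollable modes. An irreducible hypersurface whose equation involves $\tau$ has such a fibre over any point of $i\mR^d$ where the leading coefficient is nonzero.

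In (1), $\calM$ has projective dimension at most $1$, so its associated primes have height at most $1$. Those of height $1$ are generated by the irreducible common factors of the minors, and the assertion follows.

In (2), let $V$ be an associated variety that meets $i\mR^d\times\mC$ and is not a cylinder. If $V$ contains no line $\{\xi\}\times\mC$, then all its fibres are finite. If it contains one, then $2\leq\dim V\leq d$, and so $V$ is a hypersurface whose equation involves $\tau$. In both cases there is an uncontrollable mode in $i\mR^d\times\mC$.
\end{proof}

\begin{example}[Continuity equation]\label{ex_div}
Let $d\geq1$ and $M=[\,\tau\ \ \xi_1\ \cdots\ \xi_d\,]$. The rank of $M(0,z)$ drops at $z=0$. Nevertheless $\fB_{\calW}(M)$ is controllable, by Corollary~\ref{cor_simple}. We also have $\Sigma(M^\top)=\{0\}$. So, by Theorem~\ref{thm_other}, controllability is lost for rapidly decreasing profiles, as conservation of mass requires.
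\end{example}

\begin{example}[The normalization is needed]\label{ex_node}
Let $d=3$, and put
$$
p_1:=\xi_1\tau-\xi_2,\qquad
p_2:=(\xi_2+\tau^3-\tau)^2-(\xi_1+\tau^2-1)^2(\xi_1+\tau^2),
$$
$$
M_j:=\left[\begin{array}{c}\xi_3-\xi_1^2-\xi_2^2\\ p_j\end{array}\right],\qquad j=1,2.
$$
The ideals $\langle M_j\rangle$ are prime: after polynomial changes of coordinates, they define a plane and the product of a nodal cubic with a line, respectively. Both varieties meet $i\mR^3\times\mC$ exactly in the line $\{0\}\times\mC$. So $M_1(i\bbv,z)$ and $M_2(i\bbv,z)$ have the same rank, and this rank is independent of $z$.

The first variety is smooth, and hence $\fB_{\calW}(M_1)$ is controllable. The normalization of the second is the $(s,\tau)$-plane, with
$$
\xi_1=s^2-\tau^2,\qquad\xi_2=s^3-s-\tau^3+\tau.
$$
Its fibre over $0$ consists of the line $s=\tau$ and the isolated points $\pm(1,-1)$. Thus $(0,\pm1)\in\Sigma(M_2)$, and $\fB_{\calW}(M_2)$ is neither approximately controllable nor stabilizable.
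\end{example}

\section{Proof of Theorem~\ref{thm_stab}}

The set $\Sigma(M)$ need not be closed, and stable modes may accumulate at the imaginary axis. So we do not try to split off a stable subsystem. Instead we construct solutions on successive time intervals that tend to zero, and whose mismatches are unobstructed. Proposition~\ref{prop_pot} then allows us to glue them together.

Recall that a (DFS)-space is the strong dual of a Fr\'echet--Schwartz space. Closed subspaces and finite products of (DFS)-spaces are again (DFS)-spaces, and a null sequence in such a space tends to zero in one of its Banach steps \cite{Kom}. Together with Grothendieck's factorization theorem \cite[Theorem~24.33]{MeiVog}, this gives the following {\em lifting property}: under a continuous linear surjection between (DFS)-spaces, every null sequence is the image of a null sequence.

\begin{lemma}\label{lem_half}
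Let $u\in\fB_{\calF_2'}(M)$. Then there is a null sequence $(u_j)_{j\geq0}$ in $\fB_{\calF_2'}(M)$ such that $u_0=u$, and $u_j=e^{jz}u$ on $\{\re z<0\}$.
\end{lemma}

\begin{proof}
Let $\calE_\pm$ consist of the elements of $\calF'_2$ supported in $\{\pm\re z\geq0\}$. A tempered distribution is a derivative of a function of polynomial growth, and splitting that function shows that $\calE_++\calE_-=\calF'_2$. By \eqref{eq_order}, $\calE_+\cap\calE_-$ consists of the elements annihilated by a power of $\re z$. Over a Noetherian ring, the elements of an injective module annihilated by a power of a given ideal form an injective module \cite[Lemma~III.3.2]{Har}. So the outer terms of the exact sequence
$$
0\to\calE_+\cap\calE_-\to\calE_+\oplus\calE_-\to\calF_2'\to0
$$
are injective over $\mC[\bby,z,\bar z]$. Hence $\calE_+$ is injective over this ring, and also over $A$.

Let $\mathcal G\subset\calF_2$ be the closed subspace of functions that vanish for $\re z\geq0$. The restriction map $\calF'_2\to\mathcal G'$ is surjective with kernel $\calE_+$. As this kernel is injective, $\fB_{\calF'_2}(M)\to\fB_{\mathcal G'}(M)$ is surjective too.

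If $f\in\mathcal G$, then Taylor's formula shows that $|\re z|^{-k-1}\partial^\alpha f$ satisfies the bounds defining $\calF_2$, for all $k$ and $\alpha$. Also $j^k|\re z|^{k+1}e^{j\re z}\leq C_k/j$ for $\re z\leq0$. So $e^{jz}f\to0$ in $\mathcal G$, uniformly for $f$ in bounded sets. Hence $e^{jz}u\to0$ in $\fB_{\mathcal G'}(M)$, and the lifting property gives the $u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stab}]
{\bf `Only if' part}: Suppose that $(i\bbv,z)\in\Sigma(M)$ and $\re z\geq0$. Take $w$, $g$ and $\bbm$ from Lemma~\ref{lem_exp}. If a trajectory $w'$ has the same past as $w$, then $\bbm\widehat{w'}=\widehat g$ on $U\times\mR$, by \eqref{eq_unique}. For suitable $\chi\in\calD(U)$ and $\varphi\in\calD(\mR)$ we obtain
$$
\langle\bbm\widehat{w'},\chi\otimes\varphi(\cdot-s)\rangle=P(s)e^{zs}
$$
with a nonzero polynomial $P$. This does not tend to $0$ as $s\to+\infty$, so the behaviour is not stabilizable.

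\medskip
\noindent{\bf `If' part}: Let $J:=(-1,1)$, and let $\mathfrak C$ be the closed subspace of unobstructed elements of $\fB_{\calW(J)}(M)$. We first claim that
\begin{equation}\label{eq_right}
\Lambda_1u\in\mathfrak C\quad\text{if }u\in\fB_{\calF'_1}(M)\text{ is supported in }\{\re z\geq0\}.
\end{equation}
Let $\bbm$ be an autonomous observable defined near $\bbv$. By Lemma~\ref{lem_modes}(2), on a small neighbourhood $U$ of $\bbv$ we have \eqref{eq_aut} with a monic $p$ such that all roots of $p(i\bby,\cdot)$ have negative real part. On $U\times\mC$ we have $p(i\bby,z)\bbm(i\bby,z)u=0$, and $p$ has no zeros on the support of $u$. So $\bbm(i\bby,z)u=0$ there. For $\chi\in\calD(U)$, the distribution $\chi\bbm\widehat{\Lambda_1u}$ is the Fourier transform of $\Lambda_1(\chi(\bby)\bbm(i\bby,z)u)$, and hence is zero. This proves \eqref{eq_right}.

Now let $w\in\fB_{\calW}(M)$. By Proposition~\ref{prop_inj}, its restriction to $(-2,2)$ is $\Lambda_2u$ for some $u\in\fB_{\calF'_2}(M)$. Take $(u_j)$ from Lemma~\ref{lem_half}, and put $w_j:=\Lambda_2u_j$. On $J$, consider
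$$
r_j:=w_{j+1}(\cdot,\cdot-1)-w_j=\Lambda_1(e^{-z}u_{j+1}-u_j).
$$
The distribution in brackets belongs to $\fB_{\calF'_1}(M)$ and vanishes for $\re z<0$. So $(r_j)$ is a null sequence in $\mathfrak C$, by \eqref{eq_right}.

The pairs $(r,c)\in\mathfrak C\times\fB_{\calW(J)}(M)$ with $c=0$ for $t<1/3$ and $c=r$ for $t>2/3$ form a (DFS)-space. It projects onto $\mathfrak C$, because by Proposition~\ref{prop_pot} each $r$ has a potential, which can be cut off. The lifting property gives such pairs $(r_j,c_j)$ with $c_j\to0$. Define $w':=w$ for $t<1/3$, and
$$
w'(\cdot,\cdot+j):=w_j+c_j\quad\text{for }-1/3<t<1,\qquad j=0,1,2,\dots.
$$
These definitions agree on the overlaps. Indeed, $w_0+c_0=w$ for $|t|<1/3$. Moreover $w_j+c_j=w_{j+1}(\cdot,\cdot-1)$ for $2/3<t<1$, while $c_{j+1}=0$ for $-1/3<t<0$. So $w'\in\fB_{\calW}(M)$, and $w'$ has the same past as $w$.

By construction, $w'(\cdot,\cdot+j)\to0$ uniformly on bounded subsets of $\calS_{(-1/3,1)}$. Suppose that $\varphi$ is supported in an interval of length $1/4$. Then the functions $\psi\otimes\varphi(\cdot-s)$ can be moved into one such bounded set by integer translations in time. Hence $\langle w',\psi\otimes\varphi(\cdot-s)\rangle\to0$ as $s\to+\infty$. A partition of unity gives the same for every $\varphi\in\calD(\mR)$.
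\end{proof}

\section{Proof of Theorem~\ref{thm_other}}

The first two parts are reduced to Theorem~\ref{thm_reach}, and the third follows by duality. We need the Dixmier--Malliavin lemma \cite[\S2]{DixMal}: given $\epsilon>0$ and positive numbers $\beta_j$, there are $f,g\in\calD((-\epsilon,\epsilon))$ and numbers $\alpha_j$ with $|\alpha_j|\leq\beta_j$, such that $\sum_{j\geq0}\alpha_jf^{(2j)}=\delta+g$ in $\calE'(\mR)$.

\begin{proof}[Proof of Theorem~\ref{thm_other}]
The conditions in (1) and (2) are necessary for controllability in any time. Indeed, the trajectory in Lemma~\ref{lem_exp} is not reachable even in $\calW$. It belongs to $\calP^n$, and it is tempered when $z\in i\mR$.

\medskip
\noindent{\bf Sufficiency in (1)}: Let $w\in\fB_{\calP}(M)$. Fix an admissible growth exponent for $w$ on each interval $(-l,l)$, $l=1,2,\dots$. The functions with these exponents form a Fr\'echet space contained in $\calP$ and invariant under differentiation. Let $\partial$ be the derivative in one of the $d+1$ variables, and choose the $\beta_j$ so that $\sum\beta_j\partial^{2j}w$ converges absolutely in this space. Then
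$$
w=f*\Big(\sum_j\alpha_j\partial^{2j}w\Big)-g*w,
$$
with convolution in the chosen variable. Repeating this for each variable, we obtain a finite sum $w=\sum\phi_k*w_k$, where $w_k\in\fB_{\calP}(M)$, and $\phi_k\in\calD(\mR^{d+1})$ is supported in $\{|t|<\rT/3\}$. By Theorem~\ref{thm_main} and a translation in time, there are $w_k'\in\fB_{\calW}(M)$ that vanish for $t<\rT/3$ and equal $w_k$ for $t>2\rT/3$. Then $\sum\phi_k*w'_k$ belongs to $\fB_{\calP}(M)$, vanishes for $t<0$, and equals $w$ for $t>\rT$.

\medskip
\noindent{\bf Sufficiency in (2)}: Let $w$ be a tempered trajectory, and $\bbm$ an autonomous observable defined near $\bbv$. By Lemma~\ref{lem_modes}(2), on a small neighbourhood $U$ of $\bbv$ we have \eqref{eq_aut} with $p(i\bby,i\omega)\neq0$ for all real $\omega$. For $\chi\in\calD(U)$, the distribution $\chi\bbm\widehat w$ is tempered and is annihilated by $p$. Fourier transformation in $t$ shows that it is zero. So $w$ is unobstructed, and hence reachable in $\calW$. An element of $\calW$ that vanishes for $t<0$ and agrees with a tempered distribution for $t>\rT$ is tempered.

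\medskip
For (3), put $M^*(\xi,\tau):=M(-\xi,-\tau)^\top$. Since $\Sigma(M^*)=-\Sigma(M^\top)$, the condition says that $M^*$ satisfies the equivalent statements of Theorem~\ref{thm_main}.

\medskip
\noindent{\bf Sufficiency in (3)}: Let $w\in\fB_{\calV}(M)$ and $J:=(0,\rT)$, and let $\theta$ be as in \eqref{eq_theta}. Then
$$
f:=M(\theta w)=M((\theta-1)w)\in\calS_J^m.
$$
It suffices to find $g\in\calS_J^n$ with $Mg=f$, for then $\theta w-g$ joins $0$ to $w$.

The transpose of $M:\calS_J^n\to\calS_J^m$ is $M^*:\calW(J)^m\to\calW(J)^n$. By Proposition~\ref{prop_inj}, the range of $M^*$ is the kernel of a differential operator, and so is weak-$*$ closed. By the closed range theorem for Fr\'echet spaces, we only need $\langle u,f\rangle=0$ for all $u\in\fB_{\calW(J)}(M^*)$.

Such a $u$ is unobstructed by Theorem~\ref{thm_main}(4), and so it has a potential by Proposition~\ref{prop_pot}. Cutting the potential off gives $u=u_1+u_2$, where $M^*u_1=M^*u_2=0$, $u_1=0$ for $t>2\rT/3$, and $u_2=0$ for $t<\rT/3$. If $\eta\in\calD(J)$ equals $1$ near $[\rT/3,2\rT/3]$, then
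$$
\langle u,f\rangle=\langle u_1,M(\eta\theta w)\rangle+\langle u_2,M(\eta(\theta-1)w)\rangle=0.
$$

\noindent{\bf Necessity in (3)}: Suppose that the condition fails. Lemma~\ref{lem_exp}, applied to $M^*$, gives a relation $p\,\bbm=\bbc M^*$ on some $U$ with $p$ monic, a trajectory $u\in\fB_{\calW}(M^*)$, and a $\phi\in\calD(U\times\mR)$ with $\langle\bbm\widehat u,\phi\rangle\neq0$. Write $b^\sharp:=b(i\bby,-\partial/\partial t)^\top$. Transposing the relation, we get
$$
\bbm^\sharp p^\sharp=M(-i\bby,\partial/\partial t)\,\bbc^\sharp.
$$
Let $\eta_+$ and $\eta_-$ be the solutions of the ordinary differential equation $p^\sharp\eta=\phi$ that vanish for large negative and for large positive $t$, respectively. They are smooth, and vanish for $\bby$ outside a compact subset of $U$. Let $w_\pm\in\calV^n$ and $f\in\calV^m$ be the Fourier transforms of $\bbc^\sharp\eta_\pm$ and $\bbm^\sharp\phi$. Then
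$$
Mw_+=Mw_-=f,\qquad\langle u,f\rangle=\langle\bbm\widehat u,\phi\rangle\neq0.
$$
Suppose that some $w'\in\fB_{\calV}(M)$ joins $0$ to the trajectory $w_+-w_-$. Then $g:=w_+-w'$ vanishes for large $|t|$, and
$$
\langle u,f\rangle=\langle u,Mg\rangle=\langle M^*u,g\rangle=0.
$$
This contradiction shows that $\fB_{\calV}(M)$ is not controllable in any time.
\end{proof}

\end{document}
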